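\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem,fullpage,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{lemma}[Thm]{Lemma}
\newtheorem{prop}[Thm]{Proposition}
\newtheorem{cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[Thm]{Definition}
\newtheorem{cond}[Thm]{Condition}
\newtheorem{rem}[Thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lc}{\operatorname{L}^{\circ}_{f}}
\allowdisplaybreaks

\title[Random matrices with repeated entries]{Random matrices with repeated entries: sharp thresholds for the polynomial CLT and a failure of the circular law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A random centrosymmetric matrix uses each independent variable at most twice. We determine how many repetitions, in arbitrary positions, the central limit theorem for its polynomial linear eigenvalue statistics can tolerate. The variables are i.i.d.\ copies of a complex variable $x$ with all moments, $\E x=\E x^2=0$ and $\E|x|^2=1$, and few entries may be tied to their transposes. The theorem, with the variance of the corresponding Gaussian matrix, holds for all such patterns if and only if the number of repetitions is $o(n^{2/5})$ when $\E x^3\neq0$, and $o(n^{1/2})$ when $\E x^3=0$. Both thresholds are attained by explicit examples with the test function $z^4$. We also construct patterns with an arbitrarily slowly growing number of repetitions whose $*$-moments converge to those of a circular element, although all but $o(n)$ eigenvalues are zero.

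\smallskip
\noindent keywords: Centrosymmetric matrix, Patterned matrix, Linear eigenvalue statistics, Central limit theorem, Circular law.
\end{abstract}

\maketitle

\section{Introduction}

Consider an $n\times n$ matrix $M$ with eigenvalues $\lambda_1,\dots,\lambda_n$. Its empirical spectral distribution (ESD) and its linear eigenvalue statistic (LES) for a test function $f$ are
\[
\frac1n\sum_{i=1}^n\delta_{\lambda_i}\qquad\text{and}\qquad \operatorname{L}_f(M)=\sum_{i=1}^nf(\lambda_i).
\]
For non-Hermitian matrices with i.i.d.\ entries, central limit theorems (CLT) for the LES were proved by Rider and Silverstein \cite{RS} for analytic $f$ and complex entries, by Nourdin and Peccati \cite{NP} for polynomials and real entries, and by Cipolloni, Erd\H{o}s and Schr\"oder \cite{CES} for non-analytic $f$.

Jana and Rani \cite{JR} tied the entries in pairs by the centrosymmetry $m_{ij}=m_{n+1-i,n+1-j}$. They showed that the circular law persists. For a class of complex entries with $\E x=\E x^2=0$, they also obtained a CLT whose variance is twice the i.i.d.\ one. This variance depends on the ties, but not on the law of the entries. Their later papers treat correlated blocks with general test functions \cite{JR2}, real entries \cite{JR3} and exploding moments \cite{JR4}.

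Larger groups of dependent entries have been studied mostly for Hermitian matrices. The work closest to ours is that of Schenker and Schulz-Baldes \cite{SSB}. They allow arbitrary dependence inside the classes of a partition of the entries, and prove Gaussian fluctuations for polynomials when the classes have size $O(n^\epsilon)$ for every $\epsilon>0$. See \cite{FLS} for sample covariance matrices, and \cite{EL} for mesoscopic statistics under summability conditions on cumulants. Kumar, Maurya and Saha \cite{KMS} study fluctuations of order $\sqrt n$ for symmetric patterns in which a variable occurs a bounded number of times in each row. For Gaussian entries, Chatterjee \cite[Proposition 4.4]{Ch} bounds the distance to normality in terms of the norms of the matrix and of its covariance. Particular Gaussian models are treated in \cite{Ad,Ra}.

In this article we ask how far the results of \cite{JR} extend when each variable may be used $k$ times, in arbitrary positions. We exclude only the patterns in which many entries are tied to their transposes. For the CLT with polynomial test functions and a variance independent of the entry law, we give a complete answer under the moment assumptions of \cite{JR}. It depends on the third moment, which does not appear in the centrosymmetric theorem. A pattern built from the lines of a finite plane shows that $\E x^3$ enters the variance when $k$ is of order $n^{2/5}$. A second pattern gives non-Gaussian limits when $k$ is of order $n^{1/2}$, even for Gaussian entries. We prove that no example exists with $k=o(n^{2/5})$, nor with $k=o(n^{1/2})$ if $\E x^3=0$. In this generality the matrix need not have bounded norm, and the variance can grow like a power of $n$.

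The circular law can fail for trivial reasons when $k=2$, for instance if the rows are equal in pairs. Such a failure is already visible in the singular values. We show that as soon as $k\to\infty$, the ESD can collapse to a point although the singular values of every shift $M-zI$ have the same limit as in the i.i.d.\ case.

\section{Notations and layout}

The results are stated in Section \ref{sec:main}. Section \ref{sec:red} contains the main estimates, which reduce the LES to a multilinear form. The example for the circular law is in Section \ref{sec:circ}, and the CLT is proved in Section \ref{sec:clt}. The two patterns at the thresholds are analyzed in Section \ref{sec:var}. Two standard tools are recorded in the appendix.

We write $[n]=\{1,\dots,n\}$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the Euclidean norm of the entries of a vector, matrix or tensor. For a possibly random $n\times n$ matrix $B$ we put
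\[
H(B)=\frac1n\E\|B\|_2^2 .
\]
A matrix is \emph{nonnegative} if its entries are. It is \emph{substochastic} if, in addition, all its row and column sums are at most $1$. For a random variable $\xi$, let $\xi^\circ=\xi-\E\xi$ and $\Var\xi=\E|\xi^\circ|^2$. The standard complex Gaussian law is $N_{\mathbb C}(0,1)$. Constants $C$ may depend on the degrees involved and on the entry law, but not on $n$ or on the pattern.

\section{Main results}\label{sec:main}

\begin{defn}[Pattern]
A \emph{pattern} is a partition $\mathcal P$ of $[n]^2$ into \emph{classes}. Its \emph{multiplicity} $k$ is the size of the largest class. For $a\in\mathcal P$, let $A_a$ be the matrix with entries $n^{-1/2}$ on $a$ and $0$ elsewhere, and let $a^T=\{(j,i):(i,j)\in a\}$. A sequence of patterns is \emph{asymmetric} if
\begin{equation}\label{eq:asym}
\sum_{a\in\mathcal P}|a\cap a^T|^2=o(n^2).
\end{equation}
\end{defn}

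\begin{cond}\label{cond}
Let $M=\sum_{a\in\mathcal P}x_aA_a$, where the $x_a$ are independent copies of a fixed complex random variable $x$ such that
\begin{enumerate}[label=(\roman*)]
\item $\E x=0$, $\E x^2=0$ and $\E|x|^2=1$,
\item $\E|x|^p<\infty$ for all $p$.
\end{enumerate}
\end{cond}

The entry laws of \cite{JR} satisfy this condition, since the Poincar\'e inequality assumed there implies (ii). Their third moment need not vanish. For example, the uniform law on the triangle with vertices $2$ and $2e^{\pm2\pi \mathrm i/3}$ satisfies all the hypotheses of \cite{JR} and has $\E x^3=4/5$.

Let $G=\sum_ag_aA_a$ be the matrix with the same pattern and i.i.d.\ $N_{\mathbb C}(0,1)$ variables. For a nonconstant polynomial $f(z)=\sum_{\ell=0}^df_\ell z^\ell$, put
\[
\sigma_n^2=\Var\operatorname{L}_f(G)=\sum_{\ell=1}^d|f_\ell|^2\,\E|\Tr G^\ell|^2 .
\]
This number depends only on $f$ and the pattern; see \eqref{eq:wick} for a formula. The statement we study is
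\begin{equation}\label{eq:CLT}
\Lc(M)/\sigma_n\stackrel{d}{\to}N_{\mathbb C}(0,1).
\end{equation}
The centrosymmetric pattern is asymmetric, with $k=2$ and $\sigma_n^2\to2\sum_\ell\ell|f_\ell|^2$. For it, \eqref{eq:CLT} is the polynomial case of the main theorem of \cite{JR}.

\begin{Thm}[Examples]\label{thm:ex}
Let $x$ satisfy Condition \ref{cond}, let $f(z)=z^4$, and let $c>0$. There are asymmetric sequences of patterns with $1\le\sigma_n\le C$ and the following properties.
\begin{enumerate}[label=(\alph*)]
\item The first has $k\le cn^{2/5}$ for large $n$, and
\[
\liminf_{n\to\infty}\big(\Var\operatorname{L}_f(M)-\sigma_n^2\big)\ge\tfrac14(c/3)^{5/2}\,|\E x^3|^2 .
\]
If $\E x^3\ne0$, then \eqref{eq:CLT} fails along every subsequence. If $\E x^3\neq0$ and the bound $cn^{2/5}$ is replaced by any $k_n$ with $k_n/n^{2/5}\to\infty$, the patterns can be chosen so that $\Lc(M)$ is not tight.
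\item The second has $k\le cn^{1/2}$ for large $n$. The sequence $\Lc(M)$ is tight, and none of its subsequential limits is Gaussian. This holds in particular for Gaussian $x$.
\end{enumerate}
\end{Thm}

Neither exponent can be lowered.

\begin{Thm}[CLT]\label{thm:clt}
Let $M$ satisfy Condition \ref{cond} with an asymmetric sequence of patterns. Suppose that either
\[
\textup{(I)}\quad k=o(n^{2/5}),\qquad\text{or}\qquad\textup{(II)}\quad \E x^3=0\ \text{ and }\ k=o(n^{1/2}).
\]
Then \eqref{eq:CLT} holds for every nonconstant polynomial $f$, and $\Var\operatorname{L}_f(M)/\sigma_n^2\to1$.
\end{Thm}

\begin{cor}
Let $x$ satisfy Condition \ref{cond}. Put $\kappa=2/5$ if $\E x^3\ne0$, and $\kappa=1/2$ otherwise. Let $k_n\geq1$. Then \eqref{eq:CLT} holds for all nonconstant polynomials and all asymmetric sequences of patterns with $k\le k_n$ if and only if $k_n=o(n^\kappa)$.
\end{cor}

Indeed, if $k_n\ge cn^\kappa$ along a subsequence, one uses Theorem \ref{thm:ex} along it and independent entries for the other $n$.

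For the last result, a \emph{$*$-moment} of $M$ is $n^{-1}\Tr w(M,M^*)$, where $w$ is a noncommutative monomial. The corresponding moment of a circular element is the number of non-crossing pairings of the letters of $w$ that match each $M$ with an $M^*$. It is the limit for i.i.d.\ entries.

\begin{Thm}[Circular law]\label{thm:circ}
Let $x$ satisfy Condition \ref{cond}, and let $k_n\to\infty$ arbitrarily slowly. There is an asymmetric sequence of patterns with $k\le k_n$ for large $n$, in which no class meets a row or a column more than twice, such that
\begin{enumerate}[label=(\alph*)]
\item every $*$-moment of $M$ converges in probability to that of a circular element;
\item for all values of the $x_a$, all but $o(n)$ eigenvalues of $M$ are zero.
\end{enumerate}
\end{Thm}

By (a) and the method of moments, the singular values of $M-zI$ have the same limiting distribution as for i.i.d.\ entries, for every $z$. By (b), the ESD converges to $\delta_0$.

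\begin{rem}
Theorem \ref{thm:clt} concerns polynomials only. Assumption \eqref{eq:asym} is used in it only for the term $f_2z^2$. Theorem \ref{thm:ex}(a) disproves \eqref{eq:CLT} with the normalization $\sigma_n$. We do not decide whether, between the two thresholds, a normalization depending on the law of $x$ always restores normality. Nor do we decide whether an example as in Theorem \ref{thm:circ} exists with bounded $k$.
\end{rem}

\section{Reduction to multilinear forms}\label{sec:red}

For $\mathbf a=(a_1,\dots,a_\ell)\in\mathcal P^\ell$, define
\[
T(\mathbf a)=\Tr(A_{a_1}\cdots A_{a_\ell})\ge0,\qquad \tau_\ell=\sum_{\mathbf a}T(\mathbf a)^2,\qquad
Q_\ell(x)=\sum_{a_1,\dots,a_\ell\text{ distinct}}T(\mathbf a)\,x_{a_1}\cdots x_{a_\ell}.
\]
Thus $n^{\ell/2}T(\mathbf a)$ counts the index chains $i_1\to\cdots\to i_\ell\to i_1$ whose $t$-th edge lies in $a_t$ for every $t$. Wick's formula gives
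\begin{equation}\label{eq:wick}
\E|\Tr G^\ell|^2=\sum_{\pi\in S_\ell}\sum_{\mathbf a}T(\mathbf a)T(\mathbf a\circ\pi),\qquad\text{so}\qquad \tau_\ell\le\E|\Tr G^\ell|^2\le\ell!\,\tau_\ell .
\end{equation}
This section proves the following.

\begin{prop}\label{prop:red}
Under the assumptions of Theorem \ref{thm:clt}, for every $\ell\ge1$,
\[
\E\big|(\Tr M^\ell)^\circ-Q_\ell(x)\big|^2=o(\tau_\ell).
\]
\end{prop}

We do not know the size of $\tau_\ell$, so each error term has to be compared with $\tau_\ell$ itself. Put
\[
\theta=k^2/n,\qquad \delta=k^{5/2}/n .
\]
Throughout the section we assume $\theta\le1$, and in case (I) also $\delta\le1$.

\subsection{Basic estimates}

The matrices $A_a$ have disjoint supports, so they are orthogonal. Let $\Sigma=\sum_aA_aA_a^T$ and $\Sigma'=\sum_aA_a^TA_a$. These are symmetric and nonnegative, with row sums at most $k$. Hence
\begin{equation}\label{eq:basic}
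\|A_a\|_2^2\le k/n,\qquad\sum_a\|A_a\|_2^2=n,\qquad\|\Sigma\|,\ \|\Sigma'\|\le k .
\end{equation}
In particular, the map $B\mapsto(\Tr A_aB)_a$ has norm at most $\sqrt{k/n}$. For $B$ independent of $G$ this gives
\begin{equation}\label{eq:upper}
\E|\Tr GB|^2\le kH(B),\qquad \|\E\, GBB^*G^*\|\le kH(B),\qquad\|\E\, G^*B^*BG\|\le kH(B).
\end{equation}
For the second bound, apply the first to each coordinate of $u^*GB$, where $u$ is a unit vector. The third is symmetric.

Lower bounds come from positivity, as in the variance bound for Toeplitz matrices in \cite{Ch}. The square of a sum of nonnegative numbers is at least the sum of their squares. Therefore, for deterministic nonnegative $B$ and $B'$,
\begin{equation}\label{eq:lower}
\E|\Tr GB|^2\ge H(B),\qquad H(BGB')\ge H(B)H(B').
\end{equation}
Let $G_1,G_2,\dots$ be independent copies of $G$. Put $h_0=1$ and
\[
h_s=H(G_1\cdots G_s)=\sum_{a_1,\dots,a_s}H(A_{a_1}\cdots A_{a_s}).
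\]
Summing \eqref{eq:lower} over products of the $A_a$ gives $\tau_\ell\ge h_{\ell-1}$ and $h_{s+t+1}\ge h_sh_t$. So $h_s$ is nondecreasing, $\tau_\ell\ge1$, and
\begin{equation}\label{eq:super}
h_{s_1}\cdots h_{s_r}\le\tau_\ell\qquad\text{whenever }\ r+s_1+\dots+s_r\le\ell .
\end{equation}

\subsection{Triples and words}

The third moment produces the matrix $\sum_aA_a^3$ and nested versions of it. A \emph{triple} is a matrix
\[
D=\sum_aA_aW_1A_aW_2A_a ,
\]
where $W_1,W_2$ are deterministic and substochastic. The next lemma is the source of the exponent $2/5$.

\begin{lemma}\label{lem:split}
Every triple $D$ is substochastic. Moreover $D=D'+D''$, where $D',D''$ are deterministic and, for all $B$ independent of $G$,
\[
H(BD')\le\frac\delta kH(BG),\qquad H(D''B)\le\frac\delta kH(GB).
\]
\end{lemma}

\begin{proof}
The entries of $K_a=W_1A_aW_2$ lie in $[0,n^{-1/2}]$, and their sum is at most $k/\sqrt n$. With $\mathbf 1$ the all-ones vector, the $i$-th row sum of $D$ is therefore at most
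\[
n^{-1/2}\sum_a(e_i^TA_a\mathbf 1)(\mathbf 1^TA_a\mathbf 1)\le n^{-1/2}\cdot\sqrt n\cdot k/\sqrt n\le1 .
\]
The same holds for the columns.

Call a column of $K_a$ heavy if its sum exceeds $\sqrt{k/n}$. There are at most $\sqrt k$ heavy columns. Write $K_a=K_a'+K_a''$, where $K_a''$ consists of the heavy columns. Then every column of $K_a'$ and every row of $K_a''$ has squared Euclidean norm at most $\sqrt k/n$. Put $D'=\sum_aA_aK_a'A_a$ and $D''=\sum_aA_aK_a''A_a$. For any vector $v$,
\[
\sum_a\|K_a'A_av\|_2^2\le\frac{\sqrt k}{n}\sum_a\frac1n\Big(\sum_{(i,j)\in a}|v_j|\Big)^2\le\frac{k^{3/2}}n\|v\|_2^2=\frac\delta k\|v\|_2^2 .
\]
By the Cauchy--Schwarz inequality, $|u^*D'v|^2\le(u^*\Sigma u)(\delta/k)\|v\|_2^2$. Thus $\|u^*D'\|_2^2\le(\delta/k)\E\|u^*G\|_2^2$, and we sum this over the rows $u^*$ of $B$. The bound for $D''$ follows by transposing the argument.
\end{proof}

A \emph{word} is a possibly empty product of independent copies of $G$ and, in case (I) only, triples. Its \emph{length} is the number of Gaussian letters plus three times the number of triples. A product of triples is substochastic, so its operator norm is at most $1$.

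\begin{lemma}\label{lem:word}
Let $Y$ be a word of length $s$. Then
\begin{enumerate}[label=(\roman*)]
\item $H(Y)\le Ch_s$;
\item $\|\E YY^*\|\le Ckh_s$ and $\|\E Y^*Y\|\le Ckh_s$;
\item if $Y$ contains both a Gaussian letter and a triple, then $\E|\Tr Y|^2\le C\delta h_{s-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (i) and (ii) together by induction on $s$. Both are clear if $Y$ is deterministic. Otherwise write $Y=WGY_1$, with $W$ a product of triples. By \eqref{eq:upper}, $\|\E YY^*\|\le kH(Y_1)\le Ckh_s$. The other half of (ii) is symmetric.

If $Y$ has no triple, (i) is the definition of $h_s$. Otherwise write $Y=Y_1DY_2$, with lengths $s_1+3+s_2=s$. By independence, Lemma \ref{lem:split} and the induction hypothesis,
\[
H(Y_1D'Y_2)\le\frac\delta kH(Y_1G)\,\|\E Y_2Y_2^*\|\le C\delta h_{s_1+1}h_{s_2}\le Ch_s .
\]
The term with $D''$ is symmetric, and (i) follows.

For (iii), split one triple as $D'+D''$. In the term with $D'$, rotate the trace so that it ends with the first Gaussian letter that follows $D'$ cyclically. It becomes $\Tr(Y_1D'WG)$, with $\|W\|\le1$ and $Y_1$ a word of length at most $s-4$. Its second moment is at most
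\[
kH(Y_1D')\le\delta H(Y_1G)\le C\delta h_{s-1}.
\]
For $D''$, use the nearest Gaussian letter on the left.
\end{proof}

\subsection{Averaged blocks}

Let $\rho$ be a nonempty family of disjoint subsets of $[\ell]$, called blocks, whose union is not $[\ell]$. Define
\[
\Theta_\rho=\sum_{(a_\beta)_{\beta\in\rho}}\Tr(X_1\cdots X_\ell),\qquad
X_t=\begin{cases}A_{a_\beta}&\text{if }t\in\beta\in\rho,\\ G_t&\text{if $t$ lies in no block.}\end{cases}
\]
The labels $a_\beta$ range freely over $\mathcal P$.

\begin{lemma}\label{lem:blocks}
In case (I), if all blocks have size at least $3$, then $\E|\Theta_\rho|^2\le C\delta\tau_\ell$. In case (II), if all blocks have size at least $4$, then $\E|\Theta_\rho|^2\le C\theta^2\tau_\ell$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (Removing triples).} Suppose that the three letters of a block of size $3$ follow one another cyclically, with nothing but triples between them. Summing over the label of this block turns that segment into one triple. Repeat this for as long as possible. If no block is left, Lemma \ref{lem:word}(iii) finishes the proof. Otherwise, suppose that $m_3$ blocks of size $3$ and $m_4$ larger blocks are left.

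The letters of these blocks cut the cyclic product into words. Suppose that $r\ge1$ of the words are random, and single out the first Gaussian letter of each. After rotating the trace and renaming,
\[
\Theta_\rho=\sum_{\mathbf a}\Tr\prod_{j=1}^r\big(G_jZ_jR_j(\mathbf a)\big).
\]
Here $\mathbf a$ lists the remaining labels, and $G_jZ_j$ are independent words, of lengths $s_j$. Each $R_j(\mathbf a)$ is a nonempty product of factors $A_{a_\beta}W$, where the matrices $W$ are deterministic, do not depend on $\mathbf a$, and have norm at most $1$. By \eqref{eq:super}, $\prod_jh_{s_j}\le\tau_\ell$.

We average over $G_1,\dots,G_r$, using the $r$-th tensor power of the map $B\mapsto(\Tr A_aB)_a$. Permuting the indices of a tensor preserves its norm, so
\[
\E|\Theta_\rho|^2\le\Lambda:=\Big(\frac kn\Big)^r\,\E\Big\|\sum_{\mathbf a}\bigotimes_{j=1}^rZ_jR_j(\mathbf a)\Big\|_2^2 .
\]
We bound $\Lambda$ in two ways. The first is efficient for large blocks, and the second for blocks of size $3$.

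\textbf{Step 2 (First bound).} We charge two letters of each block to $\Sigma$ and $\Sigma'$, and the others to $\max_a\|A_a\|$. Similar bookkeeping occurs in \cite{BvH}.

Build the tensor in $\Lambda$ by inserting the factors $A_{a_\beta}W$ one at a time, from left to right in $R_1$, then in $R_2$, and so on. Sum over $a_\beta$ when the last letter of $\beta$ is inserted. At each stage we have a family of tensors $\Psi$, indexed by the labels of the blocks that are begun but not finished. We follow the sum of $\E\|\Psi\|_2^2$ over this family. The matrices $W$ do not increase it.

A letter that does not begin an $R_j$ acts on the last index of $\Psi$ by right multiplication. By \eqref{eq:basic},
\begin{equation}\label{eq:insert}
\sum_a\|\Psi A_a\|_2^2\le k\|\Psi\|_2^2,\qquad\|\Psi A_a\|_2^2\le\frac kn\|\Psi\|_2^2,\qquad\Big\|\sum_a\Psi_aA_a\Big\|_2^2\le k\sum_a\|\Psi_a\|_2^2 .
\end{equation}
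So the letter costs a factor $k$, $k/n$ or $k$, according as it is the first, an intermediate or the last letter of its block.

The letter that begins $R_j$ adds the tensor factor $Z_jA_a$. We include in its cost one of the $r$ factors $k/n$ in $\Lambda$. If it is the first letter of its block, the cost is
\[
\frac kn\sum_a\E\|Z_jA_a\|_2^2=kH(Z_jG)\le Ckh_{s_j}.
\]
Otherwise the cost is at most
\[
\frac kn\,\|\E Z_j^*Z_j\|\,\max_a\|A_a\|_2^2\le C\theta\,\frac kn\,h_{s_j};
\]
for a last letter we use here that the $A_a$ are orthogonal. In each case the cost is at most $Ch_{s_j}$ times the corresponding cost in \eqref{eq:insert}.

A block of size $p$ thus contributes $k^2(k/n)^{p-2}$, and
\begin{equation}\label{eq:first}
\Lambda\le C\tau_\ell\,(k^3/n)^{m_3}\,\theta^{2m_4}.
\end{equation}
This proves the lemma in case (II), where $m_3=0$.

\textbf{Step 3 (Second bound).} Averaging over the $Z_j$ with Lemma \ref{lem:word}(ii) gives
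\[
\Lambda\le C\theta^r\tau_\ell\,\Big\|\sum_{\mathbf a}\bigotimes_jR_j(\mathbf a)\Big\|_2^2 .
\]
Cut each $R_j$ into \emph{runs}, that is, maximal products of consecutive factors $A_{a_\beta}W$ from the same block. Let $\mathcal B_\beta$ be the tensor product of the runs of $\beta$, summed over $a_\beta$. The tensor $\sum_{\mathbf a}\bigotimes_jR_j(\mathbf a)$ is obtained from the $\mathcal B_\beta$ by contracting pairs of indices, and the two indices of a pair always belong to different blocks. Contract the $\mathcal B_\beta$ one at a time, each time over all shared indices. The inequality $\|XY\|_2\le\|X\|_2\|Y\|_2$ shows that the result has norm at most $\prod_\beta\|\mathcal B_\beta\|_2$.

By Step 1, a block of size $3$ has at least two runs. So one of its runs is a single factor $A_aW$. Deleting this $W$ cannot decrease the norm, and it makes the terms of the sum over $a$ orthogonal. Hence
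\[
\|\mathcal B_\beta\|_2^2\le\sum_a\|A_a\|_2^6\le n(k/n)^2=\theta .
\]
For a block of size $p\ge4$, build $\mathcal B_\beta$ letter by letter. The first letter costs $\sum_a\|A_a\|_2^2=n$. A later letter that begins a run costs at most $k/n$, and the others are covered by \eqref{eq:insert}. So $\|\mathcal B_\beta\|_2^2\le nk(k/n)^{p-2}\le k^3/n$. Therefore
\begin{equation}\label{eq:second}
\Lambda\le C\tau_\ell\,\theta^{m_3}\,(k^3/n)^{m_4}.
\end{equation}
Since $\theta\cdot k^3/n=\delta^2$ and $\theta\le1$, the geometric mean of \eqref{eq:first} and \eqref{eq:second} gives $\Lambda\le C\tau_\ell\delta^{m_3+m_4}\le C\delta\tau_\ell$.
\end{proof}

\subsection{Coinciding labels}

\begin{lemma}\label{lem:diag}
For $\ell\ge3$ and $i\ne j$, we have $\sum_{\mathbf a:\,a_i=a_j}T(\mathbf a)^2\le C\theta\tau_\ell$.
\end{lemma}

\begin{proof}
After a rotation, the sum is $\sum_a\E|\Tr(A_aYA_aZG)|^2$. Here $Y$ and $ZG$ are independent Gaussian words of lengths $s\ge0$ and $t\ge1$, with $s+t=\ell-2$. We claim that
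\[
\|\E Y^*A_a^TA_aY\|\le C(k/n)h_s .
\]
For $s=0$ this is \eqref{eq:basic}. For $s\ge1$, let $Y_1$ be $Y$ without its last letter. By \eqref{eq:upper} and Lemma \ref{lem:word}(ii), the norm is at most $kH(A_aY_1)\le k\cdot(k/n^2)\cdot Ckh_s=C\theta(k/n)h_s$, which proves the claim. By \eqref{eq:upper} and \eqref{eq:super}, the sum is now at most
\[
k\sum_aH(A_aYA_aZ)\le C\theta h_s\sum_aH(A_aZ)=C\theta h_sh_t\le C\theta\tau_\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:red}]
Let $\mu_p=\E x^p$. In $\Tr M^\ell=\sum_{\mathbf a}T(\mathbf a)x_{a_1}\cdots x_{a_\ell}$, group the terms by the partition $\pi$ of $[\ell]$ that records which labels are equal. Write $x_a^p=\mu_p+(x_a^p)^\circ$ for each block of $\pi$, and expand. We obtain a bounded number of sums
\begin{equation}\label{eq:hoeff}
\prod_{\beta\in\rho}\mu_{|\beta|}\sum_{\mathbf b}U(\mathbf b)\prod_{\beta\in\pi\setminus\rho}\big(x_{b_\beta}^{|\beta|}\big)^\circ,\qquad\rho\subseteq\pi .
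\end{equation}
Here $\mathbf b$ assigns distinct labels to the blocks of $\pi\setminus\rho$. The coefficient $U(\mathbf b)\geq0$ is the sum of $T$ over the labels of the blocks of $\rho$, all labels being distinct.

The terms with $\rho=\pi$ add up to $\E\Tr M^\ell$. In the other terms, products with different sets of labels are orthogonal. So the second moment of \eqref{eq:hoeff} is at most $C\sum_{\mathbf b}U(\mathbf b)^2$.

Suppose that $\rho\ne\emptyset$ and $\rho\neq\pi$. The term vanishes unless all blocks of $\rho$ have size at least $3$, and at least $4$ in case (II). Since $T\ge0$, we may drop the distinctness of the labels and the equalities imposed by $\pi\setminus\rho$. This gives $\sum_{\mathbf b}U(\mathbf b)^2\le\E|\Theta_\rho|^2$, which is $o(\tau_\ell)$ by Lemma \ref{lem:blocks}.

Suppose that $\rho=\emptyset$. If $\pi$ consists of singletons, the term is $Q_\ell(x)$. Otherwise $\sum_{\mathbf b}U(\mathbf b)^2=o(\tau_\ell)$. For $\ell\ge3$ this follows from Lemma \ref{lem:diag}. For $\ell=2$ it follows from \eqref{eq:asym}, because $T(a,a)=|a\cap a^T|/n$.
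\end{proof}

The monomials in $Q_\ell$ that belong to different sets of labels are orthonormal, so $\E|Q_\ell(x)|^2$ does not depend on the law of $x$. Apply case (II) of the proposition to Gaussian entries and use \eqref{eq:wick}. For every asymmetric sequence with $k=o(n^{1/2})$ and every $x$ as in Condition \ref{cond}, we get
\begin{equation}\label{eq:Qvar}
\E|Q_\ell(x)|^2=(1+o(1))\,\E|\Tr G^\ell|^2 .
\end{equation}

\section{Failure of the circular law}\label{sec:circ}

A centrosymmetric matrix preserves the two eigenspaces of an involution. We use many commuting involutions, and let the matrix permute all but one of their joint eigenspaces cyclically. One further tie then breaks the cycle. The mechanism is that of the nilpotent shift, the classical example in which $*$-moments do not determine the limiting ESD (see \cite{BC}). Here it is produced by equalities between entries alone.

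\begin{proof}[Proof of Theorem \ref{thm:circ}]
\textbf{The pattern.} Fix a power of two $q\ge4$. Let $\omega$ generate the multiplicative group of $\F_q$, let $\operatorname{tr}:\F_q\to\F_2$ be the field trace, and put $\chi_t(v)=(-1)^{\operatorname{tr}(tv)}$. List the $q/2$ elements of trace $1$ as $\eta_s$, with $s$ taken modulo $q/2$. Let $N$ be the largest multiple of $q/2$ with $qN\le n$, and identify $qN$ of the indices with $\F_q\times[N]$.

For $i,j\in[N]$ and $v\in\F_q$, take copies $y_{ij}(v)$ of $x$ that are independent except for the ties
\[
y_{ij}(v)=y_{ij}(v+\eta_{i+j}).
\]
Define the $qN\times qN$ matrix
\[
M_0\big((u,i),(v,j)\big)=n^{-1/2}\,y_{ij}(\omega u+v).
\]
Complete it to $M$ with independent entries in the remaining rows and columns, of which there are fewer than $q^2/2$ each. The multiplicity is $2q$, and a class meets a row or a column at most twice. Only diagonal cells and classes with $i=j$ contribute to \eqref{eq:asym}, so that sum is $O(q^2n)$.

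\textbf{The eigenvalues.} The vectors $e_{t,j}=q^{-1/2}\chi_t\otimes e_j$ are orthonormal. Since $\chi_t(\omega u)=\chi_{\omega t}(u)$,
\[
M_0e_{t,j}=\sum_iY_t(i,j)\,e_{\omega t,i},\qquad Y_t(i,j)=n^{-1/2}\sum_{v\in\F_q}y_{ij}(v)\chi_t(v).
\]
If $\chi_t(\eta_{i+j})=-1$, the terms of the last sum cancel in pairs. In particular $Y_1=0$. Multiplication by $\omega$ permutes the nonzero $t$ in a single cycle. So $M_0^{q-1}e_{t,j}=0$ for all $t\ne0$, and $M_0^{q-1}$ has rank at most $N$. The added rows and columns form a perturbation of rank at most $q^2$. Hence $M^{q-1}$ has rank at most $n/q+q^3$, and this bounds the number of nonzero eigenvalues of $M$.

\textbf{The $*$-moments.} We have
\[
\E|Y_t(i,j)|^2=\frac{2q}n\,\mathbf 1\{\chi_t(\eta_{i+j})=1\}.
\]
All row and column sums of this array are at most $2$. For $t\notin\{0,1\}$, the linear forms $\operatorname{tr}(v)$ and $\operatorname{tr}(tv)$ are independent. Then $\chi_t(\eta_s)=1$ for exactly half of the $s$, and all row and column sums equal $qN/n=1+o(1)$.

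Keep $q$ fixed and use the basis $e_{t,j}$. Call $j$ the site, and regard the added indices as one more site. Then $\sqrt nM$ is an array of independent centered blocks of bounded size, with bounded moments, so Wigner's moment argument applies to each monomial $w$. The variance of $n^{-1}\Tr w(M,M^*)$ tends to zero. Its mean comes, up to $o(1)$, from the chains of sites that avoid the added site and traverse a tree, each edge once in each direction. These chains are classified by the non-crossing pairings of the letters of $w$. Each pair must match $M$ with $M^*$, because the blocks $(i,j)$ and $(j,i)$ are independent.

Fix such a pairing and the initial Fourier label $t$. Each pair encloses equally many letters $M$ and $M^*$. So it contributes a factor $\E|Y_{t'}(i,j)|^2$, where $t'=\omega^et$ and $|e|\le\deg w$. Sum over the sites by removing the leaves of the tree one at a time. Each removal gives a row or column sum of one of the arrays above. For all but at most $2\deg w+2$ values of $t$, every such sum is $1+o(1)$. Averaging over $t$, we find that the mean differs from the circular moment by at most $C_w/q+o(1)$, with $C_w$ independent of $q$.

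There are countably many monomials. We may therefore let $q=q_n\to\infty$ so slowly that the variances and the $o(1)$ terms still tend to zero for each $w$, while $2q_n\le k_n$ and $q_n^3=o(n)$. The resulting sequence is asymmetric and satisfies (a) and (b).
\end{proof}

\section{Proof of the central limit theorem}\label{sec:clt}

We pass to Gaussian variables and apply the fourth moment theorem. This is the route of \cite{NP} for independent entries, and it rests on the invariance principles of \cite{MOO,NPR}. It needs one more estimate. For $\emptyset\ne J\subsetneq[\ell]$, let $T_J$ be the array $T$ regarded as a matrix, with rows indexed by $(a_t)_{t\in J}$ and columns by $(a_t)_{t\notin J}$.

\begin{lemma}\label{lem:flat}
If $\theta\le1$, then $\|T_J\|^2\le C\theta^2\tau_\ell$.
\end{lemma}

\begin{proof}
Let $\Phi_s$ be the linear map $u\mapsto\sum u(a_1,\dots,a_s)A_{a_1}\cdots A_{a_s}$. By duality, \eqref{eq:upper} and Lemma \ref{lem:word}(ii),
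\[
\|\Phi_s\|^2=\sup_{\|B\|_2=1}\E|\Tr(BG_1\cdots G_s)|^2\le\sup_{\|B\|_2=1}kH(BG_1\cdots G_{s-1})\le C\theta h_{s-1}.
\]
The set $J$ and its complement cut the cycle $[\ell]$ into $2r\geq2$ alternating arcs, of lengths $s_1,\dots,s_{2r}$. To compute $u^TT_Jv$, apply to $u$ the tensor product of the $\Phi_{s_i}$ over the arcs of $J$, do the same for $v$ and the other arcs, and contract the two resulting tensors over all their indices. By the Cauchy--Schwarz inequality and \eqref{eq:super},
\[
\|T_J\|^2\le\prod_i\|\Phi_{s_i}\|^2\le C\theta^{2r}\prod_ih_{s_i-1}\le C\theta^2\tau_\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Let $Q=\sigma_n^{-1}\sum_{\ell=1}^df_\ell Q_\ell$. By \eqref{eq:wick}, $\sum_\ell|f_\ell|^2\tau_\ell\le\sigma_n^2$. So Proposition \ref{prop:red} gives $\Lc(M)/\sigma_n-Q(x)\to0$ in $L^2$. The $Q_\ell(x)$ are orthogonal, and \eqref{eq:Qvar} gives $\E|Q(x)|^2\to1$. It remains to show that $Q(x)\stackrel{d}{\to}N_{\mathbb C}(0,1)$.

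Replace the $x_a$ by the $g_a$ one at a time. At the step for $a$, write $Q=U_a+x_aV_a$, where $U_a$ and $V_a$ do not involve $x_a$. Then $\sum_a\E|V_a|^2\le d\,\E|Q|^2\le C$. Also
\[
\sum_{\mathbf a:\,a_t=a}T(\mathbf a)^2\le C\theta\tau_\ell\qquad(t\in[\ell]).
\]
For $\ell\ge2$ this follows from Lemma \ref{lem:flat} with $J=\{t\}$, and for $\ell=1$ from $(\Tr A_a)^2\le\theta$. Hence $\E|V_a|^2\le C\theta$. As vectors in $\mathbb R^2$, $x_a$ and $g_a$ have the same mean and covariance. For a test function $\varphi$ with bounded derivatives up to order three, Taylor's formula and Lemma \ref{lem:hyper} give
\[
|\E\varphi(Q(x))-\E\varphi(Q(g))|\le C_\varphi\sum_a\E|V_a|^3\le C_\varphi\sum_a(\E|V_a|^2)^{3/2}\le C_\varphi\sqrt\theta\to0 .
\]

Now put $\hat Q_\ell=Q_\ell(g)/(\E|Q_\ell(g)|^2)^{1/2}$. The real and imaginary parts of $\hat Q_1,\dots,\hat Q_d$ have covariance matrix $\frac12I$. Write $g_a=(\gamma_{a,0}+\mathrm i\gamma_{a,1})/\sqrt2$ with real standard Gaussian variables. The symmetric kernels of $\Re Q_\ell(g)$ and $\Im Q_\ell(g)$ in these variables are the real and imaginary parts of
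\[
2^{-\ell/2}\,\mathrm i^{\epsilon_1+\dots+\epsilon_\ell}\,\tilde T(\mathbf a),\qquad\epsilon_t\in\{0,1\},
\]
where $\tilde T$ is the symmetrization of $T$ restricted to distinct labels. Setting entries of a nonnegative matrix to zero does not increase its norm. So, by Lemma \ref{lem:flat}, these kernels have operator norm at most $C\theta\sqrt{\tau_\ell}$ for every nontrivial division of the indices into rows and columns. Since $\E|Q_\ell(g)|^2\ge(1-o(1))\tau_\ell$, Lemma \ref{lem:fourth} applies. Thus $\hat Q_1,\dots,\hat Q_d$ converge jointly to independent $N_{\mathbb C}(0,1)$ variables. Finally, $Q(g)$ is a linear combination of them whose coefficient vector has norm tending to $1$.
\end{proof}

\section{Calculation of variance at the thresholds}\label{sec:var}

We now prove Theorem \ref{thm:ex}. In this section $f(z)=z^4$, so $1\le\tau_4\le\sigma_n^2\le24\tau_4$. The number $n^4\tau_4$ counts the \emph{double chains}: pairs of closed index chains $(i_t)$ and $(j_t)$, $t\in\mathbb Z/4\mathbb Z$, such that $(i_t,i_{t+1})$ and $(j_t,j_{t+1})$ lie in the same class for every $t$. We call $t$ a \emph{split} if $i_t\ne j_t$.

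\subsection{The pattern for the exponent $2/5$}

Let $b=b_n\geq2$ be integers with $b^4=o(n)$. Let $m$ be the largest prime not exceeding $n/(4b)$. Then $m\sim n/(4b)$, and $m>2b$ for large $n$. Choose four disjoint \emph{layers} $V_1,\dots,V_4\subset[n]$, each of size $mb$. Divide $V_1$ into sets $S_\alpha$ and $V_4$ into sets $S'_\alpha$, all of size $b$ and indexed by $\alpha\in\F_m$. Identify the middle layers with two strips of the plane $\F_m^2$:
\[
V_2=\{1,\dots,b\}\times\F_m,\qquad V_3=\{b+1,\dots,2b\}\times\F_m .
\]
For a non-vertical line $\lambda$ of slope $\alpha$, put $P_\lambda=\lambda\cap V_2$ and $P'_\lambda=\lambda\cap V_3$. Both have size $b$. The \emph{large} classes are
\[
a_\lambda=(S_\alpha\times P_\lambda)\cup(P_\lambda\times P'_\lambda)\cup(P'_\lambda\times S'_\alpha)
\qquad\text{and}\qquad a'_\alpha=S'_\alpha\times S_\alpha .
\]
They are disjoint, because parallel lines do not meet and two points lie on only one line. Every other cell is a class by itself.

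The multiplicity is $k=3b^2=o(n^{1/2})$. An edge in a large class goes from one layer to the next, cyclically. So only diagonal cells contribute to \eqref{eq:asym}, and the sequence is asymmetric.

The first lemma says that the large classes leave the Gaussian variance bounded.

\begin{lemma}\label{lem:tau}
For this pattern, $\tau_4=1+O(b^3/n)$.
\end{lemma}

\begin{proof}
There are $n^4$ double chains without a split. At a split $t$, the incoming and outgoing edges of both chains lie in large classes.

We first show that $i_t$ and $j_t$ lie in the same layer. Otherwise $i_{t+1}$ and $j_{t+1}$ also lie in different layers, and so on around the cycle. At some position the first chain leaves $V_4$ while the second leaves another layer. This is impossible, because the large classes with an edge leaving $V_4$ are the $a'_\alpha$, and all their edges leave $V_4$.

Consequently, given the first chain, there are at most $b$ choices of $j_t$ at each split. A split also restricts the first chain, in one of two ways.

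\textbf{Case 1 ($i_t\in V_2\cup V_3$).} Both edges at $i_t$ lie in $a_\lambda$, where $\lambda$ is the line through $i_t$ and $j_t$. So either of these edges leaves at most $b$ choices for the other.

\textbf{Case 2 ($i_t\in V_1\cup V_4$).} One edge at $i_t$ lies in some $a'_\alpha$. There are at most $nb$ such edges.

In either case there are $O(n^3b)$ possible first chains. Hence there are $O(n^3b^3)$ double chains with one or two splits. With three or four splits, the first chain visits all four layers in order, and both cases occur. There are then at most $nb$ choices for its edge from $V_4$ to $V_1$, and $O(nb)$ choices for its other two indices. This gives $O(n^2b^6)$ double chains. Since $b^3=o(n)$, the lemma follows.
\end{proof}

The second lemma shows the effect of the third moment.

\begin{lemma}\label{lem:extra}
For this pattern and every $x$ satisfying Condition \ref{cond},
\[
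\Var\Tr M^4\ge\sigma_n^2+(1+o(1))\,|\E x^3|^2\,\frac{b^5}{4n}-o(1).
\]
\end{lemma}

\begin{proof}
The products of four distinct variables $x_a$, together with the variables $x_{a'_\alpha}$, form an orthonormal system of centered random variables. The projection of $\Tr M^4$ on the span of the products is $Q_4(x)$. By \eqref{eq:Qvar} and Lemma \ref{lem:tau}, $\E|Q_4(x)|^2=\sigma_n^2+o(1)$.

We next compute $\E[\Tr M^4\,\overline{x_{a'_\alpha}}]$. A chain contributes only if it uses $a'_\alpha$, and uses each of its other classes at least three times, since $\E x=\E x^2=0$. No closed chain lies entirely in $a'_\alpha$. So the chain has one edge in $a'_\alpha$ and three edges in a single class, leading from $S_\alpha$ to $S'_\alpha$. That class must be $a_\lambda$ for a line of slope $\alpha$. There are $m$ such lines, $b^4$ choices of indices for each, and four rotations. Hence
\[
\E\big[\Tr M^4\,\overline{x_{a'_\alpha}}\big]=4mb^4n^{-2}\,\E x^3 .
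\]
The squared moduli of these $m$ coefficients add up to $16m^3b^8n^{-4}|\E x^3|^2$, and $16m^3b^8n^{-4}\sim b^5/(4n)$. Bessel's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}(a)]
Take $b=\lfloor(c/3)^{1/2}n^{1/5}\rfloor$. Then $k\le cn^{2/5}$. Lemma \ref{lem:tau} bounds $\sigma_n$, and Lemma \ref{lem:extra} gives the stated inequality. If \eqref{eq:CLT} held along a subsequence, Lemma \ref{lem:hyper} would give $\Var\operatorname{L}_f(M)/\sigma_n^2\to1$ along it. This is impossible when $\E x^3\neq0$.

If $k_n/n^{2/5}\to\infty$, take $b=\lfloor\min\{(k_n/3)^{1/2},n^{2/9}\}\rfloor$. Then $b^4=o(n)$ and $b^5/n\to\infty$. So $\sigma_n$ stays bounded while the variance of $\operatorname{L}_f(M)$ diverges. By Lemma \ref{lem:hyper}, $\Lc(M)$ is not tight.
\end{proof}

\subsection{The pattern for the exponent $1/2$}

\begin{proof}[Proof of Theorem \ref{thm:ex}(b)]
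We may assume $c\le1$. Let $k=\lfloor c\sqrt n\rfloor$ and $S=[k]$, so that $\theta\to c^2$. For each $j\notin S$, make $S\times\{j\}$ a class with variable $y_j$, and $\{j\}\times S$ a class with variable $z_j$. All other classes are single cells. This sequence is asymmetric.

At a split of a double chain, both indices lie in $S$. Hence $\tau_4\le(n+k^2)^4/n^4\le16$, and $\sigma_n$ is bounded.

The variance of $\Tr M^4$ is bounded too. In the expansion \eqref{eq:hoeff}, the terms with $\rho=\emptyset$ have second moment at most $C\tau_4$. In any other nonconstant term that does not vanish, $\rho$ is one block of size $3$, and the second moment is at most $C\E|\Theta_\rho|^2$. Here $A_a^3=0$ unless $a$ is a diagonal cell. So $\Theta_\rho$ has the law of $n^{-3/2}\Tr G$, and $\E|\Theta_\rho|^2=n^{-3}$. By Lemma \ref{lem:hyper}, $\Lc(M)$ is bounded in every $L^p$, and in particular tight.

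A closed chain of length four crosses between $S$ and its complement zero, two or four times. Chains with no crossing do not involve $y$ or $z$. Chains with two crossings have conditional mean zero given $(y,z)$, because $\E x=\E x^2=0$. Chains with four crossings add up to $2\theta\xi_n^2$, where $\xi_n=n^{-1/2}\sum_{j\notin S}y_jz_j$. As $\E\xi_n^2=0$,
\[
\E[\Lc(M)\mid y,z]=2\theta\xi_n^2 .
\]
By the classical CLT, $\xi_n\stackrel{d}{\to}N_{\mathbb C}(0,1)$. Let $\zeta$ be a subsequential limit of $\Lc(M)$. Uniform integrability, Jensen's inequality and Fatou's lemma give, for every integer $p\ge1$,
\[
(\E|\zeta|^p)^{1/p}\ge2c^2(p!)^{1/p}\ge2c^2p/e .
\]
The $L^p$ norms of a Gaussian vector in $\mathbb R^2$ are $O(\sqrt p)$. So $\zeta$ is not Gaussian.
\end{proof}

\appendix
\section{}

The first lemma is a standard form of hypercontractivity (compare \cite{MOO}). We include a proof because our polynomials need not be multilinear.

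\begin{lemma}\label{lem:hyper}
Let $P$ be a polynomial of degree at most $d$ in independent variables, each distributed as $x$ or as $N_{\mathbb C}(0,1)$. For every $p\geq2$,
\[
\E|P|^p\le C(\E|P|^2)^{p/2},
\]
where $C$ depends only on $p$, $d$ and the law of $x$. Consequently, a tight sequence of such polynomials is bounded in every $L^p$, and its convergence in distribution implies convergence of all moments.
\end{lemma}

\begin{proof}
We may take $p$ even. Write $P=\sum_{|S|\le d}P_S$, where $P_S$ depends only on the variables in $S$ and is centered in each of them. Put $u(S)=(\E|P_S|^2)^{1/2}$, so that $\E|P|^2=\sum_Su(S)^2$. Norms on a finite-dimensional space are equivalent, so $\E|P_S|^p\le Cu(S)^p$. By H\"older's inequality, $\E|P|^p\le C\sum u(S_1)\cdots u(S_p)$, where the sum is over the tuples in which no variable belongs to exactly one set. There are boundedly many intersection patterns. For each of them, sum over one variable at a time, using $\sum_a\prod_iv_i(a)\le\prod_i\|v_i\|_2$ for two or more nonnegative factors. This gives the bound $C(\sum_Su(S)^2)^{p/2}$.

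By the case $p=4$ and the Paley--Zygmund inequality, $|P|^2\ge\frac12\E|P|^2$ with probability bounded below. So tightness implies boundedness in $L^2$, and hence in every $L^p$.
\end{proof}

\begin{lemma}[{\cite{NuP,PT}}]\label{lem:fourth}
Consider finitely many sequences
\[
F_{n,j}=\sum_{i_1,\dots,i_{\ell_j}}K_{n,j}(i_1,\dots,i_{\ell_j})\,\gamma_{i_1}\cdots\gamma_{i_{\ell_j}},
\]
where the $\gamma_i$ are independent real standard Gaussian variables, the degrees $\ell_j\ge1$ are fixed, and the kernels are real, symmetric and zero on the diagonals. Suppose that the covariance matrix of $(F_{n,j})_j$ converges. Suppose also that, for each $0<r<\ell_j$, the kernel $K_{n,j}$ regarded as a matrix with $r$ row indices has operator norm tending to zero. Then $(F_{n,j})_j$ converges in distribution to the centered Gaussian vector with the limiting covariance.
\end{lemma}

In the references, the second hypothesis is that the contractions $K\otimes_rK$ tend to zero. Ours implies it, since $\|K\otimes_rK\|_2=\|KK^T\|_2\le\|K\|\,\|K\|_2$.

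\end{document}
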